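\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\result}[2]{\par\medskip\noindent\textbf{#1 (#2).}\ }
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vis}{\sigma_{\mathrm{vis}}}
\numberwithin{equation}{section}

\title{\bfseries Invisible Driving of Hidden Markov Processes\\[4pt]
\large An Exact Dissipation Floor, Loss of Attainment,\\ and the Exchange Rate between States and Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Can a periodic drive make a machine cheaper if it must leave no trace in the output? Aznagulov proved that the least entropy production of autonomous Markov realizations of a stationary ergodic signal, when finite, is attained at each fixed size. He also gave a floor uniform in size. We admit externally supplied periodic rates of any frequency, and require the same stationary observed path law at every phase of the drive. For his renewal family $P_q$, $0<q<1$, the infimum over all finite machines is then exactly $\frac23(1-q)\log(1/q)$. Four states approach this value, and no machine attains it. With at most $n\ge4$ states and mean activity at most $K\ge C_q\log n$, the least excess has exact order $1/(K+n^2)$. It is asymptotic to $8(1-q)^2/(9K)$ when $n^2=o(K)$. More generally, given an autonomous realization with all rates positive, a drive and finitely many extra states remove the dissipation of its hidden edges in the limit of large activity. Our lower bounds also narrow the autonomous problem. They raise the floor for $P_{1/20}$ from $0.1025$ to $2.2538$, against the known upper bound $2.7362$, and they are asymptotically exact as $q\to1$. Finally, we give four-state driven machines with zero entropy production whose stationary outputs have arbitrarily large autonomous cost.
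\end{abstract}

\section{The question: can an invisible drive save dissipation?}

A prescribed evolution of one-time probabilities can be made almost free by using very fast transitions \cite{Dechant}. Aznagulov \cite{Az} showed that nothing of this kind happens when one prescribes a whole stationary observed path law $P$. His Theorem~5 says that, for ergodic $P$, the least cost $V_n(P)$ of an $n$-state realization is attained whenever it is finite. His Theorem~D says that $V_\infty(P)=\inf_nV_n(P)$ is positive whenever an observed sojourn density is not completely monotone.

The two settings differ in two respects. The constraint in \cite{Az} is much stronger, and the machines in \cite{Az} are autonomous. An observer can test the first condition. Autonomy is an assumption about the hidden rates, and a stationary output does not imply it. We keep the exact-law constraint and drop autonomy.

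Our test case is the family studied in \cite{Az}. Take a ring with rate $1$ on each step of $A\to0\to1\to A$ and rate $q\in(0,1)$ on each reverse step. Record only whether the state is $A$ or lies in $B=\{0,1\}$. The resulting law is $P_q$, and the ring costs $(1-q)\log(1/q)$.

\begin{center}
\begin{tabular}{@{}p{0.43\textwidth}p{0.51\textwidth}@{}}
\toprule
\textbf{Question}&\textbf{Answer}\\
\midrule
Does any floor survive driving?&Yes, if the sojourn density at zero is below the inverse mean (Theorem A).\\[3pt]
How far can the autonomous floor for $P_q$ be raised?&To within a factor less than $3/2$ of $V_\infty(P_q)$; the factor tends to $1$ as $q\to1$ (Corollary A.1).\\[3pt]
What can an invisible drive save?&In the limit, all hidden-edge dissipation of a realization with positive rates (Theorem B).\\[3pt]
Is the driven optimum attained?&Not for $P_q$. The excess has order $1/(K+n^2)$ for $n\ge4$, $K\ge C_q\log n$ (Theorem C).\\[3pt]
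Does failure of complete monotonicity still force dissipation?&No (Theorem D).\\
\bottomrule
\end{tabular}
\end{center}

Theorem C is the main result. At fixed size, diverging activity is the only way to approach the driven optimum. Extra states can substitute for activity, and $n$ states are worth an activity of order $n^2$.

\section{Definitions and plan of the proofs}

A \emph{machine} consists of a finite state set, a fixed observation map $h$, a periodic generator $Q(t)$, and a probability vector $p(t)$ of the same period solving $\dot p=pQ$. Rates are bounded, piecewise continuous and right-continuous. They need not obey detailed balance at fixed $t$. A state that is empty at one time is empty at all times, so we assume $p_x(t)>0$. A machine is \emph{autonomous} if $Q$ is constant and irreducible.

An overline denotes the average over a period. Put $F_{xy}=p_xQ_{xy}$ and $J(a,b)=(a-b)\log(a/b)$, with $J(0,0)=0$ and $J=\infty$ elsewhere on the axes. The entropy production and mean activity are
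\[
\sigma(Q)=\overline{\sum_{x<y}J(F_{xy},F_{yx})},\qquad K(Q)=\overline{\sum_{x\ne y}F_{xy}}.
\]
An edge is \emph{hidden} if its ends carry the same symbol, and \emph{visible} otherwise. The visible edges contribute $\vis$ to $\sigma$. As usual, $\sigma$ includes the work that the protocol dissipates in the machine, and excludes the cost of generating the protocol. We will often use
\begin{equation}\label{eq:pseudo}
J(a,b)\ge 2(a-b)^2/(a+b).
\end{equation}

A machine \emph{realizes} a stationary law $P$ if $(h(X_t))_{t\in\mathbb R}$ has law $P$, with no averaging over the phase. For mixing $P$, such as $P_q$, a uniformly random phase would admit no further machines. Indeed, the laws at fixed phases are invariant under the shift by one period, and $P$ is ergodic for that shift. If they average to $P$, they all equal $P$. Define
\[
U_{n,K}(P)=\inf\{\sigma(Q):\ Q\text{ realizes }P,\ |Q|\le n,\ K(Q)\le K\},
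\]
and let $U_n=\inf_KU_{n,K}$ and $U_\infty=\inf_nU_n$. Neither the period nor the instantaneous rates are capped. The corresponding autonomous infima are $V_n$ and $V_\infty$.

Fix a set $\mathcal C$ of symbols that is entered at rate $r>0$. Let $f$ be the density of the duration of a complete sojourn in $\mathcal C$, with mean $m$ and second moment $m_2$. For the $B$-sojourns of $P_q$, the ring gives
\begin{equation}\label{eq:data}
r=\frac{1+q}3,\qquad m=\frac2{1+q},\qquad f(0)=\frac{2q}{1+q},\qquad m_2=\frac6{1+q+q^2}.
\end{equation}

Theorems A, B and D are proved where they are stated. Theorem C also needs two longer arguments, given in \S\ref{sec:tech}.

\section{A floor that survives driving}

Given a realization, let $B=h^{-1}(\mathcal C)$. Let $S(t)$ be the $B\times B$ block of $Q(t)$ and $\Phi(s,t)$ its propagator. For $x\in B$ define the exit and entrance rates
\[
k_x=\sum_{y\notin B}Q_{xy},\qquad a_x=\frac1{p_x}\sum_{y\notin B}F_{yx}.
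\]
Let $\sigma_B$ be the cost of the edges inside $B$, and put $\sigma_\partial=\overline{\sum_{x\in B}p_xJ(a_x,k_x)}$. The log-sum inequality gives $\vis\ge\sigma_\partial$ and $\sigma\ge\sigma_\partial+\sigma_B$. In the rest of this section, sums run over $B$.

\result{Lemma 1}{sojourn identities at every phase}
The density $f$ has a continuous version, and for all $s\le t$,
\begin{equation}\label{eq:soj}
\sum_xp_x=rm,\quad \sum_xp_xa_x=\sum_xp_xk_x=r,\quad
\sum_{x,y}p_x(s)a_x(s)\Phi_{xy}(s,t)k_y(t)=rf(t-s).
\end{equation}

\begin{proof}
The probability of staying in $\mathcal C$ throughout $[s,t]$ is $p_B(s)\Phi(s,t)\one$. By stationarity it is also $r\,\mathbb E(T-(t-s))_+$, where $T$ is a complete sojourn. At continuity times of $Q$ we have $\partial_s(p_B\Phi)=(pa)(s)\Phi$ and $\partial_t\Phi\one=-\Phi k(t)$. Differentiate the two expressions in $s$, in $t$, and in both; let $t\downarrow s$ for the one-time identities. Every positive lag is a difference of two continuity times, so $f$ is continuous. Right-continuity extends the identities to all times.
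\end{proof}

\result{Lemma 2}{a supporting polynomial for the edge cost}
Let $a_0>k_0>0$, and let $d(a,k)$ be the $\ell^1$ distance to $\{(a_0,k_0),(k_0,a_0)\}$. There are constants $c_0,c_1,c_2$ such that
\[
R(a,k)=J(a,k)-c_0-c_1(a+k)-c_2ak
\]
is nonnegative on $[0,\infty)^2$. Moreover $R=O(d^2)$ as $d\to0$, and $d\le C(\sqrt R+R)$ everywhere.

\begin{proof}
For $a,k>0$ write $a=ge^\phi$, $k=ge^{-\phi}$ and $w=\cosh\phi$. Then $J=4g\Psi(w)$, where $\Psi(\cosh\phi)=\phi\sinh\phi$. Since $\Psi'=1+\phi\coth\phi$, we have $\Psi''>0$ on $(1,\infty)$. Let $g_0,w_0,\phi_0$ correspond to $(a_0,k_0)$, and put $b_0=w_0\Psi'(w_0)-\Psi(w_0)=\cosh\phi_0+\phi_0/\sinh\phi_0>0$. Set
\begin{align*}
R&=4g\big[\Psi(w)-\Psi(w_0)-\Psi'(w_0)(w-w_0)\big]+\frac{2b_0}{g_0}(g-g_0)^2\\
&=J-2\Psi'(w_0)(a+k)+\frac{2b_0}{g_0}(ak+g_0^2).
\end{align*}
The second line defines a lower semicontinuous function on the closed quadrant, positive on the axes. By the first line its only zeros are the two given points. Its Hessian is positive definite there, because $(g,w)$ are local coordinates off the diagonal. Finally, $R$ grows at least linearly in $a+k=2gw$: use the first term when $w\ge2w_0$, and the second otherwise. These facts give both estimates.
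\end{proof}

\result{Theorem A}{driven floor and autonomous surcharge}
Suppose $0<mf(0)<1$, and put
\[
\beta=\sqrt{1-mf(0)},\qquad \Theta=2r\beta\log\frac{1+\beta}{1-\beta},\qquad W=r\Big(4-\frac{2m_2}{m^2}\Big).
\]
\begin{enumerate}[label=(\arabic*)]
\item Every realization satisfies $\sigma\ge\vis\ge\Theta$.
\item If $0<W\le\Theta/2$, every autonomous realization satisfies $\sigma\ge\Theta^2/(\Theta-W)$.
\end{enumerate}

\begin{proof}
(1) Use Lemma 2 with $a_0=(1+\beta)/m$ and $k_0=(1-\beta)/m$. By Lemma 1, the measure $\sum p_x\delta_{(a_x,k_x)}$ integrates $1$, $a+k$ and $ak$ to $rm$, $2r$ and $rf(0)$. The mass $rm$ placed at $(a_0,k_0)$ has the same three integrals, and $rmJ(a_0,k_0)=\Theta$. Hence, at every time,
\begin{equation}\label{eq:excess}
\sum_xp_xJ(a_x,k_x)=\Theta+\sum_xp_xR(a_x,k_x).
\end{equation}

(2) Assume $\sigma<\infty$. Let $\tau=(-S)^{-1}\one$ be the vector of mean exit times, so that $\sum pa\tau=rm$ and $\sum p\tau=rm_2/2$. Put $\psi=\tau/m-1$ and
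\[
X=\sum p(a-k)\psi,\qquad D_\partial=\tfrac12\sum p(a+k)\psi^2,\qquad D_B=\tfrac12\sum_{x\ne y}F_{xy}(\psi_y-\psi_x)^2.
\]
The Dirichlet identity for $\tau/m$, extended by zero outside $B$, reads
\[
D_B+\tfrac12\sum p(a+k)(1+\psi)^2=\frac{rm_2}{2m^2}.
\]
Since $\sum pa\psi=0$, this says $D_B+D_\partial=X-W/4$. In particular $X>0$. Flux balance also gives $X=\sum_{x<y}(F_{xy}-F_{yx})(\psi_x-\psi_y)$. Apply Cauchy--Schwarz and \eqref{eq:pseudo} to each of the two expressions for $X$. This yields $X^2\le\sigma_\partial D_\partial$ and $X^2\le\sigma_BD_B$, so
\[
\frac1{\sigma_\partial}+\frac1{\sigma_B}\le\frac{X-W/4}{X^2}\le\frac1W.
\]
Therefore $\sigma\ge\sigma_\partial^2/(\sigma_\partial-W)$. The right side increases for $\sigma_\partial\ge2W$, and $\sigma_\partial\ge\Theta\ge2W$.
\end{proof}

For $P_q$ we have $(a_0,k_0)=(1,q)$, and $\Theta$ becomes
\[
\Theta_q=\tfrac23(1-q)\log(1/q).
\]

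\result{Corollary A.1}{the autonomous cost of $P_q$}
For $0<q<1$,
\[
\Theta_q<\frac{\Theta_q}{1-\gamma_q}\le V_\infty(P_q)\le\frac32\Theta_q,\qquad
\gamma_q=\frac{1-q^2}{2(1+q+q^2)\log(1/q)}.
\]
In particular, $V_\infty(P_q)=(1-q)\log(1/q)+O((1-q)^4)$ as $q\to1$.

\begin{proof}
By \eqref{eq:data}, $W/\Theta_q=\gamma_q$. The inequalities $\log(1/q)\ge2(1-q)/(1+q)$ and $1+q+q^2\ge\frac34(1+q)^2$ give $\gamma_q\le\frac13$, so Theorem A(2) applies. The ring gives the upper bound. For $q=e^{-l}$ we have $\gamma_q=\sinh l/(l(1+2\cosh l))=\frac13+O(l^2)$.
\end{proof}

The table compares these bounds with the better of the two floors in \cite[Table 1]{Az}. Its first upper bound is \cite[Proposition 11]{Az}; the others come from the ring.
\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
$q$&earlier floor&$\Theta_q$&new floor for $V_\infty$&upper bound for $V_\infty$\\
\midrule
0.05&0.1025&1.8973&2.2538&2.7362\\
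0.20&0.0326&0.8584&1.1301&1.2876\\
0.50&0.00594&0.2310&0.3344&0.3466\\
0.80&0.00079&0.02975&0.04444&0.04463\\
\bottomrule
\end{tabular}
\end{center}

\section{An invisible drive removes the hidden cost}

We give each state of a driven machine a moving \emph{position}. This is an affine combination of the states of an autonomous realization that predicts the same observed future.

\result{Lemma 3}{moving positions preserve the law}
Let $Q^0$ be an autonomous realization of $P$ with stationary law $\pi$. Give each state $x$ of another finite labelled set a mass $p_x(t)>0$ and a real row vector $\Lambda_x(t)$. Assume that $\Lambda_x$ sums to one and is supported on the states of $Q^0$ with symbol $h(x)$. Let $p$ and $\Lambda$ be continuous and piecewise $C^1$, and let $F_{xy}\ge0$ be bounded and piecewise continuous, all with a common period. Suppose that
\begin{equation}\label{eq:int}
\sum_xp_x\Lambda_x=\pi,\qquad
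p_x\dot\Lambda_x+\sum_{y\ne x}F_{xy}(\Lambda_y-\Lambda_x)=p_x\Lambda_xQ^0.
\end{equation}
Then the \emph{mass defects} $b_x=\dot p_x-\sum_{y\ne x}(F_{yx}-F_{xy})$ satisfy $\sum_xb_x\Lambda_x=0$. If they all vanish, the rates $Q_{xy}=F_{xy}/p_x$ define a machine realizing $P$.

\begin{proof}
For the first claim, sum the second equation over $x$ and compare with the derivative of the first. If the defects vanish, then $\dot p=pQ$ and $\dot\Lambda+Q\Lambda=\Lambda Q^0$. The propagator $T$ of $Q$ therefore obeys $T(s,t)\Lambda(t)=\Lambda(s)e^{(t-s)Q^0}$. The support condition says that $\Lambda$ also intertwines the diagonal projections onto each symbol. In the matrix product for a cylinder probability, replace the final $\one$ by $\Lambda\one$ and move $\Lambda$ to the left. Since $p\Lambda=\pi$, the result is the same cylinder probability for $Q^0$.
\end{proof}

By \eqref{eq:int}, equal and opposite fluxes between two states push their positions apart, and such fluxes cost nothing. A state can thus be propelled from one position to another while carrying its probability with it. This replaces a current on a hidden edge.

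\result{Theorem B}{only the visible edges need be paid for}
Let $Q^0$ be an $n$-state autonomous realization of $P$ with all off-diagonal rates positive. Suppose that $n'$ hidden edges carry nonzero current, and let $I$ be the sum of the absolute values of these currents. Then, as $K\to\infty$,
\[
U_{n+n',K}(P)\le\vis(Q^0)+\frac{8I^2+o(1)}K.
\]

\begin{proof}
Assume $I>0$, since otherwise $Q^0$ itself suffices.

\emph{Step 1: a shuttle cycle.} Let $L$ be large, $\eta=L^{-2}$ and $L'=L+1-\eta^2$. We construct a mass $\mu>0$, a coordinate $z\in(0,1)$, inflows $u_0,u_1$ and outflows $v_0,v_1$, of period $1+3\eta$, such that
\begin{equation}\label{eq:cycle}
\mu'=u_0+u_1-v_0-v_1,\qquad \mu z'=zv_0-(1-z)v_1.
\end{equation}
There are four strokes. Unlisted fluxes are zero.
\begin{center}
\begin{tabular}{@{}lclll@{}}
\toprule
stroke&duration&$\mu$&$z$&fluxes\\
\midrule
load&$\eta$&$\eta^2\to1$&$z_1\to\eta^2$&$u_0=L'/\eta,\ v_0=L/\eta$\\
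carry&$1$&$1$&$\eta^2\to1-z_2$, linear&$u_0=v_0=z'/z$\\
unload&$\eta$&$1\to\eta^2$&$1-z_2\to1-\eta^2$&$u_1=L/\eta,\ v_1=L'/\eta$\\
return&$\eta$&$\eta^2$&$1-\eta^2\to z_1$, linear&$u_1=v_1=\eta^2|z'|/(1-z)$\\
\bottomrule
\end{tabular}
\end{center}
During loading and unloading, solve the linear equation for $z$ backward from its final value. This determines $z_1,z_2\in(0,\eta^2)$. Finally, add $\eta(1-z)$ to $u_0,v_0$ and $\eta z$ to $u_1,v_1$ throughout. This preserves \eqref{eq:cycle} and bounds all four fluxes away from zero.

Adding the same amount to both arguments does not increase $J$. Over one period, therefore,
\begin{equation}\label{eq:budget}
\int\big(J(u_0,v_0)+J(u_1,v_1)\big)\le2J(L',L)\le\frac2L,\qquad
\int(u_0+v_0+u_1+v_1)=4L+O(\log L).
\end{equation}
During the carry stroke, $zu_0=1+O(\eta)$ and $(1-z)u_1=O(\eta)$. During the other strokes both products are $O(1/L)$.

\emph{Step 2: an exact machine.} Evaluate the cycle at $t/\delta$, where $\delta>0$ is small. Keep each old state $x$ at the unit vector $\Lambda_x=\mathbf e_x$. For each hidden edge $\alpha=(i,j)$ with current $I_\alpha=F^0_{ij}-F^0_{ji}>0$, add a state $\alpha$ with symbol $h(i)$. Put
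\[
p_\alpha=\delta I_\alpha\mu,\quad \Lambda_\alpha=(1-z)\mathbf e_i+z\mathbf e_j,\quad
u^\alpha=I_\alpha(u_0\mathbf e_i+u_1\mathbf e_j),\quad v^\alpha=I_\alpha(v_0\mathbf e_i+v_1\mathbf e_j).
\]
There are no edges between new states. For old states $x\ne y$ set
\begin{align*}
p_x&=\pi_x-\sum_\alpha p_\alpha\Lambda_{\alpha x},&
F_{\alpha x}&=v^\alpha_x+p_\alpha(\Lambda_\alpha Q^0)_x,\\
F_{xy}&=p_xQ^0_{xy}-\sum_\alpha F_{x\alpha}\Lambda_{\alpha y},&
F_{x\alpha}&=u^\alpha_x+p_\alpha(\Lambda_\alpha Q^0)_x.
\end{align*}
The left column gives the first equation of \eqref{eq:int}, and the second equation for old states. For a new state, the second equation reduces to the equation for $z$ in \eqref{eq:cycle}, because $\Lambda_\alpha Q^0\one=0$. The equation for $\mu$ gives $b_\alpha=0$. The remaining defects vanish because the $\mathbf e_x$ are independent.

\emph{Step 3: positivity and cost.} Fix $L$ and let $\delta\to0$. If $x$ is not an end of $\alpha$, then $F_{\alpha x}=F_{x\alpha}$ is positive and $O(\delta)$. On the other two edges at $\alpha$, the fluxes converge uniformly to those of the cycle, multiplied by $I_\alpha$. On the old edge $\alpha=(i,j)$,
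\[
F_{ij}\to F^0_{ij}-I_\alpha zu_0,\qquad F_{ji}\to F^0_{ji}-I_\alpha(1-z)u_1.
\]
Both limits are $F^0_{ji}+O(\eta)$ during the carry stroke. For the remaining duration $3\eta$ they are within $O(1/L)$ of their original values. Thus they are positive for large $L$, and this edge costs $O(\eta)$. All other old fluxes converge to their original values.

For small $\delta$, all masses are positive and all fluxes are nonnegative. Lemma 3 and \eqref{eq:budget} now give an exact realization with
\[
\sigma\le\vis(Q^0)+2I/L+O(L^{-2}),\qquad K(Q)\le4IL+O(\log L).
\]
Take $L=K/(4I)-C\log K$ with $C$ sufficiently large.
\end{proof}

Theorem B shows that Theorem A(1) is the best possible driven bound in terms of $r$, $m$ and $f(0)$. Any such data with $rm<1$ and $0<mf(0)<1$ arise from a three-state chain with positive rates and $\vis=\Theta$. Give its two $B$-states mass $rm/2$ each and rates $(a,k)=(a_0,k_0)$ and $(k_0,a_0)$, and balance them by a current on the hidden edge.

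\section{The exchange rate between states and activity}

\result{Theorem C}{exact driven cost and the rate of approach}
Fix $0<q<1$. There are constants $c,C>0$, depending only on $q$, with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item $U_n(P_q)=U_\infty(P_q)=\Theta_q$ for every $n\ge4$. No machine attains this value.
\item For $n\ge4$ and $K\ge C\log n$,
\[
\frac c{K+n^2}\le U_{n,K}(P_q)-\Theta_q\le\frac C{K+n^2}.
\]
The lower bound holds for all $n$ and $K$.
\item If $K\to\infty$ and $4\le n=o(\sqrt K)$, then
\[
K\big(U_{n,K}(P_q)-\Theta_q\big)\longrightarrow\tfrac89(1-q)^2.
\]
\end{enumerate}

\begin{proof}
The ring has $\vis=\Theta_q$ and one hidden edge, with current $(1-q)/3$. Theorem B gives
\begin{equation}\label{eq:four}
U_{4,K}(P_q)\le\Theta_q+\big(\tfrac89(1-q)^2+o(1)\big)/K.
\end{equation}
Proposition 5 gives excess $O(n^{-2})$ at activity $O(\log n)$ for large $n$. The better of these two machines proves the upper bound in (2). For bounded $n$, \eqref{eq:four} suffices.

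Proposition 4 shows that a realization with $\sigma\le\Theta_q+\eps$, where $0<\eps\le1$, satisfies
\[
\sqrt{K\eps/2}+C(n^2\eps)^{1/4}\ge\tfrac23(1-q).
\]
One term on the left must be at least $(1-q)/3$, which proves the lower bound in (2). With \eqref{eq:four}, this proves (1). In the regime of (3), near-optimal machines have $\eps=O(1/K)$, so $n^2\eps\to0$. The last display then gives $K\eps\ge\frac89(1-q)^2-o(1)$, matching \eqref{eq:four}.
\end{proof}

Thus the attainment theorem of \cite{Az} needs autonomy, even at four states and for the family studied there. By Corollary A.1, a four-state driven machine beats autonomous machines of every size, for every $q\in(0,1)$. The optimal relative saving tends to one third as $q\to1$.

\section{Complete monotonicity gives no floor under driving}

Take states $A,1,2,3$, and observe $A$ against $B=\{1,2,3\}$. Put $\phi_x=\Omega t+2\pi x/3$ and $k_x=1+\frac13\cos\phi_x$, and set
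\begin{equation}\label{eq:tetra}
Q_{Ax}=Q_{xA}=k_x,\qquad Q_{xy}=k_z/3\quad\text{when }\{x,y,z\}=B.
\end{equation}
The rates are symmetric, so $p$ is uniform and $\sigma=0$. The activity is $2$ for every $\Omega$. Physically, the four energies are fixed and only the barriers move.

\result{Theorem D}{a free signal with large autonomous cost}
The machine \eqref{eq:tetra} realizes a stationary law $T_\Omega$. For all sufficiently large $\Omega$, its $B$-sojourn density is not completely monotone, and $c\Omega^2\le V_\infty(T_\Omega)\le3\Omega^2$ with an absolute constant $c>0$.

\begin{proof}
\emph{Stationarity.} Let $\mathbf c=\cos\phi$ and $\mathbf s=\sin\phi$ on $B$, both zero at $A$. The $B$ block is $S=-2\,\mathrm{Id}+\frac13\one\one^\top-\frac19(\mathbf c\one^\top+\one\mathbf c^\top)$. Hence $\mathcal L=\partial_t+Q(t)$ satisfies
\begin{equation}\label{eq:rot}
\begin{gathered}
\mathcal L\one_B=-\mathcal L\one_A=3\one_A-\one_B-\tfrac13\mathbf c,\\
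\mathcal L\mathbf c=\tfrac12\one_A-\tfrac16\one_B-2\mathbf c-\Omega\mathbf s,\qquad
\mathcal L\mathbf s=\Omega\mathbf c-2\mathbf s.
\end{gathered}
\end{equation}
The coefficients are constant. Each of $\one_A,\one_B,\mathbf c,\mathbf s$ is supported on one symbol, and their means are $\frac14,\frac34,0,0$. Use these four functions as the columns of $\Lambda$ in the proof of Lemma 3. It follows that cylinder probabilities depend only on these constants and on time differences.

\emph{Upper bound.} Replace $B$ by $N$ states at fixed angles $\phi_x=2\pi x/N$. Use the rates
\[
Q_{Ax}=3k_x/N,\qquad Q_{xA}=k_x,\qquad Q_{xy}=\tfrac1N\big(\tfrac34-\tfrac13(\mathbf c_x+\mathbf c_y)\big).
\]
Add a nearest-neighbour walk with rates $w_\pm$ determined by $(w_++w_-)(1-\cos\frac{2\pi}N)=\frac14$ and $(w_+-w_-)\sin\frac{2\pi}N=\Omega$. They are positive for large $N$. This autonomous chain has masses $\frac14$ at $A$ and $\frac3{4N}$ elsewhere. It satisfies \eqref{eq:rot}, so it realizes $T_\Omega$. Its cost is at most $\frac34J(w_+,w_-)$, which tends to $3\Omega^2$ as $N\to\infty$.

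\emph{The sojourn density.} Solving the $B$ part of \eqref{eq:rot} by Laplace transform gives
\[
\hat f(z)=\frac{1+(z-1)g(z)}{z+1-g(z)},\qquad g(z)=\frac1{18}\,\frac{z+2}{(z+2)^2+\Omega^2}.
\]
As $\Omega\to\infty$, $\hat f(i\Omega+z)\to1/(36(z+2))$ uniformly on $|z|\le1$. Thus $|\hat f'(i\Omega)|\to1/144$. A mixture of exponential densities has $|\hat f'(i\Omega)|\le\sup_{\lambda>0}\lambda/(\lambda^2+\Omega^2)=1/(2\Omega)$. So $f$ is not completely monotone for large $\Omega$.

\emph{Lower bound.} In any autonomous realization, let $\psi=(i\Omega-S)^{-1}k$ on $B$ and $\psi=1$ elsewhere. Its entries are Fourier transforms of exit-time laws, so $|\psi|\le1$. Put $M=\sum_Bp_x|\psi_x|^2$. The row vector $(pa)(i\Omega-S)^{-1}$ is dominated entrywise in modulus by $(pa)(-S)^{-1}=p_B$. Hence
\[
r|\hat f'(i\Omega)|=|(pa)(i\Omega-S)^{-1}\psi|\le\sqrt M.
\]
Since $r=\frac34$, this bounds $M$ below. Next, $Q\psi=i\Omega\psi$ on $B$, and therefore
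\[
\sum_xp_x\psi_x^*(Q\psi)_x=i\Omega M+r(\hat f(i\Omega)-1).
\]
The real part gives $\sum_{x\ne y}F_{xy}|\psi_y-\psi_x|^2\le4r$. The imaginary part of the left side equals $\sum_{x<y}(F_{xy}-F_{yx})\operatorname{Im}\big(\psi_x^*(\psi_y-\psi_x)\big)$, which is at most $\sqrt{2r\sigma}$ by \eqref{eq:pseudo}. Thus $\Omega M\le r+\sqrt{2r\sigma}$.
\end{proof}

\section{What remains open}

We do not know whether the condition $K\ge C\log n$ in Theorem C(2) can be weakened to $K\ge C$. Theorem B assumes positive rates, because a shuttle inherits edges from both of its ends; we make no claim for sparse networks. The constructions behind Theorem C also switch increasingly fast. A cap on the switching speed would be a third resource, and we have not determined its price.

\section{Technical proofs for the renewal family}\label{sec:tech}

Constants in this section depend only on $q$.

\subsection{A nearly optimal machine must be large or active}

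\result{Proposition 4}{the resource inequality}
Suppose that a machine with at most $n$ states and activity at most $K$ realizes $P_q$. If $\sigma\le\Theta_q+\eps$ with $0<\eps\le1$, then
\[
\sqrt{K\eps/2}+C(n^2\eps)^{1/4}\ge\tfrac23(1-q).
\]

Near the floor, most of the mass in $B$ lies in states of two types. One type gains mass through the visible edges, and the other loses it. A periodic machine must compensate by hidden currents or by changing the types of its states. The main work is to show that states of large mass can rarely change type, however fast the rates are. All sums in the proof run over $B$.

\begin{proof}
\emph{Step 1: two types.} By \eqref{eq:excess},
\begin{equation}\label{eq:small}
\overline{\sum p_xR(a_x,k_x)}+\sigma_B\le\eps.
\end{equation}
Put $\xi_x=0$ and $(\hat a_x,\hat k_x)=(1,q)$ if $a_x\ge k_x$. Otherwise put $\xi_x=1$ and $(\hat a_x,\hat k_x)=(q,1)$. This selects a nearest zero of $R$. Define
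\[
\rho(t)=\min\Big\{1,\ \sum p_x\big(|a_x-\hat a_x|+|k_x-\hat k_x|\big)\Big\}.
\]
Lemma 2 and Cauchy--Schwarz give $\rho^2\le C\sum pR$, so $\overline{\rho^2}\le C\eps$. Since $\sum p=\frac23$, $\sum pk=\frac{1+q}3$ and $\hat k=q+(1-q)\xi$,
\begin{equation}\label{eq:third}
\sum p_x\xi_x=\tfrac13+O(\rho).
\end{equation}

\emph{Step 2: a trajectory keeps its type over short lags.} Let $\Phi^0$ be the stochastic propagator of $S+\operatorname{diag}k$, that is, of the dynamics in $B$ with exits switched off. For $s\le t$ put $E=t-s+\rho(s)+\rho(t)$. We claim that
\begin{equation}\label{eq:persist}
\sum_{x,y}p_x(s)\Phi^0_{xy}(s,t)\,|\xi_y(t)-\xi_x(s)|\le CE.
\end{equation}
We may assume $E<1$. The measure $\Pi_{xy}=p_x(s)\Phi_{xy}(s,t)$ has marginals at most $p(s)$ and $p(t)$, and its total mass is at least $\frac23-r(t-s)$. In the next formulas, index $x$ is evaluated at time $s$ and index $y$ at time $t$. By \eqref{eq:third}, $\sum\Pi_{xy}(\xi_y-\xi_x)=O(E)$.

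Since $\hat a,\hat k\le1$, we have $\hat a_x\hat k_y\le a_xk_y+|a_x-\hat a_x|+|k_y-\hat k_y|$. Lemma 1 therefore gives
\[
\sum\Pi_{xy}\hat a_x\hat k_y\le rf(t-s)+E=\tfrac23q+O(E).
\]
On the other hand, checking the four cases gives
\[
\hat a_x\hat k_y=q+\tfrac12(1-q)^2|\xi_y-\xi_x|+\tfrac12(1-q^2)(\xi_y-\xi_x).
\]
Hence $\sum\Pi_{xy}|\xi_y-\xi_x|\le CE$. Replacing $\Phi$ by $\Phi^0\ge\Phi$ adds mass at most $r(t-s)$, which proves \eqref{eq:persist}.

\emph{Step 3: a smoothed type.} Put $\lambda=\eps^{-1/2}$ and
\[
w(s)=\int_s^\infty\lambda e^{-\lambda(t-s)}\Phi^0(s,t)\xi(t)\,dt,\qquad \ell=\sum p_x|w_x-\xi_x|.
\]
Each $w_x$ is periodic and Lipschitz, with values in $[0,1]$. Integrating \eqref{eq:persist} and using Jensen's inequality gives
\begin{equation}\label{eq:ell}
\overline{\ell^2}\le C\big(\lambda^{-2}+\overline{\rho^2}\big)\le C\eps.
\end{equation}
Almost everywhere,
\begin{equation}\label{eq:motion}
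\begin{aligned}
\dot p_x&=\sum_{y\ne x}(F_{yx}-F_{xy})+p_x(a_x-k_x),\\
p_x\dot w_x&=-\sum_{y\ne x}F_{xy}(w_y-w_x)+\lambda p_x(w_x-\xi_x).
\end{aligned}
\end{equation}
Let $\psi,\psi'$ be any two functions on $[0,1]$ bounded in modulus by $M$. Substituting \eqref{eq:motion} and using $\sum p(a+k)=2r$ gives
\begin{multline}\label{eq:chain}
\sum_x\big(\dot p_x\psi(w_x)+p_x\psi'(w_x)\dot w_x\big)\\
=\sum_{x\ne y}F_{xy}\big[\psi(w_y)-\psi(w_x)-\psi'(w_x)(w_y-w_x)\big]+O\big(M(1+\lambda\ell)\big).
\end{multline}
Put $\varphi(v)=v(1-v)$, $H=\sum p_x\varphi(w_x)\le\ell$, and $\mathcal E=\sum_{x\ne y}F_{xy}(w_y-w_x)^2$. Taking $\psi=\varphi$ in \eqref{eq:chain} gives $\mathcal E\le-\dot H+C(1+\lambda\ell)$. Average this inequality, first as it stands and then multiplied by $H$. Periodicity and \eqref{eq:ell} yield
\begin{equation}\label{eq:energy}
\overline{\mathcal E}\le C,\qquad \overline{H\mathcal E}\le C\,\overline{H(1+\lambda\ell)}\le C\sqrt\eps.
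\end{equation}

\emph{Step 4: heavy states rarely change type.} Consider the periodic Lipschitz function
\[
\Gamma=\tfrac12\sum_{x,y}p_xp_y\varphi(w_x)\varphi(w_y)|w_x-w_y|.
\]
For Lipschitz $u$ we have $|u|'=\operatorname{sgn}(u)u'$ almost everywhere, with $\operatorname{sgn}0=0$. Thus, at almost every time, $\dot\Gamma$ is the left side of \eqref{eq:chain} for
\[
\psi(v)=\varphi(v)\sum_ip_i\varphi(w_i)|v-w_i|,
\]
where $p_i,w_i$ are frozen at that time and $\psi'$ uses the same sign convention. Here $|\psi|,|\psi'|\le2H$. Split $\psi=\psi_0+\psi_1$, with
\[
\psi_0(v)=\sum_ip_i\varphi(w_i)^2|v-w_i|,\qquad
\psi_1(v)=\sum_ip_i\varphi(w_i)(1-v-w_i)(v-w_i)|v-w_i|.
\]
The derivative of $\psi_1$ is $6H$-Lipschitz. Its bracket in \eqref{eq:chain} is therefore at least $-3H(w_y-w_x)^2$. Each summand of $\psi_0$ has a nonnegative bracket, by convexity. The summand $i=x$ contributes exactly $p_x\varphi(w_x)^2|w_y-w_x|$. Consequently
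\[
\sum_{x\ne y}p_x\varphi(w_x)^2F_{xy}|w_y-w_x|\le\dot\Gamma+3H\mathcal E+CH(1+\lambda\ell).
\]
Now multiply the second equation of \eqref{eq:motion} by $p_x\varphi(w_x)^2$, which is at most $H$. Take absolute values, sum and average. The last display and \eqref{eq:energy} give
\begin{equation}\label{eq:key}
\overline{\sum_xp_x^2\,\varphi(w_x)^2\,|\dot w_x|}\le C\sqrt\eps.
\end{equation}

\emph{Step 5: hidden currents must carry the rest.} Let $\zeta(v)=1-60\int_0^v\varphi^2$, which decreases from $1$ to $-1$ on $[0,1]$. Fix a threshold $\mu>0$ and put $\chi_x=\one_{\{p_x>\mu\}}\zeta(w_x)$. The derivative of $\sum(p_x-\mu)_+\zeta(w_x)$ has mean zero. Since $(p-\mu)_+\le p^2/(4\mu)$, \eqref{eq:key} gives
\begin{equation}\label{eq:heavy}
\overline{\sum\dot p_x\chi_x}\le C\sqrt\eps/\mu.
\end{equation}
With $j_{xy}=F_{xy}-F_{yx}$, the first equation of \eqref{eq:motion} gives
\[
\sum\dot p_x\chi_x=\sum p_x(a_x-k_x)\chi_x+\sum_{x<y}j_{xy}(\chi_y-\chi_x).
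\]
We have $(\hat a_x-\hat k_x)\zeta(\xi_x)=1-q$, and the states with $p_x\le\mu$ hold mass at most $n\mu$. So the first sum on the right is at least $\frac23(1-q)-n\mu-C(\rho+\ell)$. When $\rho=1$, this follows instead from the trivial lower bound $-2r$.

For the second sum, $|\chi_y-\chi_x|\le1$ unless both masses exceed $\mu$. In that case $|\chi_y-\chi_x|\le C|w_y-w_x|$. By Cauchy--Schwarz, \eqref{eq:pseudo}, \eqref{eq:small} and \eqref{eq:energy},
\[
\overline{\sum_{x<y}|j_{xy}|\,|\chi_y-\chi_x|}\le\sqrt{K\eps/2}+C\sqrt{\overline{\mathcal E}\,\eps}\le\sqrt{K\eps/2}+C\sqrt\eps.
\]
Inserting both estimates in \eqref{eq:heavy} gives
\[
\tfrac23(1-q)\le\sqrt{K\eps/2}+n\mu+C\sqrt\eps/\mu+C\sqrt\eps.
\]
Choose $\mu=\eps^{1/4}n^{-1/2}$.
\end{proof}

\subsection{A conveyor with logarithmic activity}

The shuttle spends its activity on loading and unloading. With many states, the visible edges can do that work. A state fills slowly near one position, is propelled to the other, empties slowly, and is sent back.

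\result{Proposition 5}{the conveyor}
For all large $N$, some machine with $2N+1$ states realizes $P_q$ with $\sigma\le\Theta_q+CN^{-2}$ and $K(Q)\le C\log N$.

\begin{proof}
\emph{Step 1: equations and initial configuration.} We apply Lemma 3 to the ring. Keep $A$ at $\mathbf e_A$ with mass $\frac13$. Put each $B$-state at $(1-z_x)\mathbf e_0+z_x\mathbf e_1$, where $z_x$ may lie slightly outside $[0,1]$. With $k(z)=q+(1-q)z$ and $b(z)=(1-z)^2-qz^2$, the conditions \eqref{eq:int} become
\begin{gather}
\sum p_x=\tfrac23,\qquad\sum p_xz_x=\tfrac13,\label{eq:c1}\\
F_{xA}=p_xk(z_x),\qquad\sum F_{Ax}=\tfrac{1+q}3,\qquad\sum F_{Ax}z_x=\tfrac q3,\label{eq:c2}\\
p_x\dot z_x+\sum_{y\ne x}F_{xy}(z_y-z_x)=p_xb(z_x),\label{eq:c3}
\end{gather}
where sums run over $B$.

The $B$-states form a left group at $z_-$, a right group at $z_+$, and at times one traveller $\star$. The group masses are $p_-$ and $p_+$. Within each stroke, the members of a group keep fixed proportions of its mass and share each of its fluxes in those proportions. A group can then be treated as one state in the equations, in the cost and in the activity.

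Put
\[
g=\Big(\frac{2-q}q\Big)^{1/N},\qquad Z=\frac2{3(1+g)},\qquad \nu_i=\frac{Z(g-1)}{g^N-1}\,g^i,\qquad \Delta=\frac{6\nu_0}q.
\]
Then $\Delta\asymp1/N$, $\nu_0+\dots+\nu_{N-1}=Z$ and $\nu_N=(2-q)\Delta/6$. Initially the left states have masses $\nu_1,\dots,\nu_N$ and position $z_-=0$. The right states have masses $\nu_0,\dots,\nu_{N-1}$ and position $z_+=1/(3Z)$. Thus \eqref{eq:c1} holds. Throughout the cycle we will have $p_\pm=\frac13+O(\Delta)$, $z_-=O(\Delta)$ and $z_+=1+O(\Delta)$.

\emph{Step 2: the outward flight.} Detach the state of mass $p_\star=\nu_N$ from the left group. Hold all masses, $z_+$, and $p_-z_-+p_\star z_\star$ constant. With $\eta=\Delta^4$, let $D=z_\star-z_-$ start at zero and obey
\[
\dot D=\tfrac q2(1+D/\eta)
\]
until $z_\star=z_+$. Then $0\le\dot z_\star\le\dot D$, and the flight lasts $O(\eta\log(1/\eta))=O(\Delta^3)$. Give the traveller three balanced edges:
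\begin{gather*}
F_{\star A}=F_{A\star}=p_\star k(z_\star),\\
F_{\star+}=F_{+\star}=p_\star\frac{(b(z_\star)-\dot z_\star)_+}{z_+-z_\star},\qquad
F_{\star-}=F_{-\star}=p_\star\frac{(\dot z_\star-b(z_\star))_+}{D}.
\end{gather*}
These satisfy its equation \eqref{eq:c3}, and its mass defect is zero. Since $b(1)<0$, the first numerator vanishes in a fixed neighbourhood of $z_+$. Since $b(0)>q/2$, the second is at most $qD/(2\eta)$ in a fixed neighbourhood of $z_-$, and vanishes for small $D$. Both fluxes therefore extend continuously to the endpoints, with $F_{\star+}=O(\Delta)$ and $F_{\star-}=O(\Delta/\eta)$.

The equations \eqref{eq:c3} for the two groups determine
\begin{align*}
(z_+-z_-)F_{-+}&=p_-b(z_-)+p_\star\min\{\dot z_\star,b(z_\star)\}=\tfrac13+O(\Delta),\\
(z_+-z_-)F_{+-}&=-p_+b(z_+)-p_\star(b(z_\star)-\dot z_\star)_+=\tfrac q3+O(\Delta).
\end{align*}
Equation \eqref{eq:c2} determines $F_{\pm A}$ and $F_{A\pm}$, each within $O(\Delta)$ of its value in the ring. All these fluxes are positive. The positions of $A$ and of the two groups are independent, so their mass defects vanish by Lemma 3.

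The traveller's edges cost nothing, and the others have bounded cost per unit time. The flight thus produces entropy $O(\Delta^3)$, and its expected number of jumps is $O(\Delta\log N)$. At its end the traveller joins the right group, and $z_-$ has changed by $-3\nu_N+O(\Delta^2)$.

\emph{Step 3: the return flight.} Send the state of mass $\nu_0$ from right to left by the mirror construction. Reflection replaces $b(z)$ by $-b(1-z)$. This function equals $q>q/2$ at $0$ and $-1<0$ at $1$, so the same estimates hold. The flight changes $z_+$ by $3\nu_0+O(\Delta^2)$. Afterwards the left masses are $\nu_0,\dots,\nu_{N-1}$ and the right masses are $\nu_1,\dots,\nu_N$.

\emph{Step 4: the slow stroke.} Over a time $\Delta$, move $z_\pm$ linearly back to their initial values, and let \eqref{eq:c1} determine $p_\pm$. Then $\dot z_-=1-\frac q2+O(\Delta)$ and $\dot z_+=-\frac q2+O(\Delta)$. Equation \eqref{eq:c3} gives
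\[
F_{-+}=\frac{p_-(b(z_-)-\dot z_-)}{z_+-z_-}=\frac q6+O(\Delta),\qquad
F_{+-}=\frac{p_+(\dot z_+-b(z_+))}{z_+-z_-}=\frac q6+O(\Delta).
\]
The hidden cost rate is therefore $O(\Delta^2)$. The visible fluxes, fixed by \eqref{eq:c2}, are again within $O(\Delta)$ of those of the ring. The defects vanish as before.

This stroke takes $(p_-,p_+)$ from $(Z,gZ)$ to $(gZ,Z)$. It multiplies every left mass by $g$ and divides every right mass by $g$. The initial configuration is restored up to a cyclic permutation of the $B$-states, so $2N$ cycles form a period. By Lemma 3 the machine realizes $P_q$ exactly.

By \eqref{eq:excess} and Lemma 2, the visible cost rate during the slow stroke is $\Theta_q+O(\Delta^2)$. Each cycle lasts at least $\Delta$, so the flights add $O(\Delta^2)$ to the mean cost and $O(\log N)$ to the mean activity.
\end{proof}

\section{Relation to prior work}

The exact-law problem and the family $P_q$ are taken from \cite{Az}. So is the proportional splitting of states, and \eqref{eq:c3} is a time-dependent version of the drift equations of its special branch. None of our theorems relies on a result of \cite{Az} or on numerical optimization.

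Tu \cite{Tu} used non-monotone dwell densities as a sign of broken detailed balance. Skinner and Dunkel \cite{SD} minimized autonomous entropy production numerically at a given sojourn mean and variance. The values they quote place their bound for $P_{1/20}$ between roughly $1.4$ and $1.9$, below Corollary A.1. Theorem A(2) uses their variance datum together with $f(0)$, and separates the boundary cost from the interior cost. Two-point extremizers like those in Lemma 2 are familiar for symmetric divergences \cite{Gilardoni}. The last step of Theorem D follows the pattern of thermodynamic bounds on oscillatory modes, such as \cite{OIK}.

Periodic driving is known to circumvent steady-state bounds. Barato and Seifert \cite{BS} obtained precise clocks at vanishing cost from a periodic protocol. Raz, Suba\c{s}\i\ and Jarzynski \cite{RSJ} built pumps that reproduce the time-averaged probabilities, currents and dissipation of a steady state. Neither construction prescribes a stationary observed path law. Estimators for partially observed driven systems appear in \cite{MDMS,HFB,RMS}; they bound the dissipation of a given system and do not compute this minimum.

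The inverse dependence on activity, for transport between prescribed distributions, goes back to speed limits based on \eqref{eq:pseudo} \cite{SFS,Dechant}. The use of spare states to implement a stochastic map almost reversibly is developed by Owen, Kolchinsky and Wolpert \cite{OKW}, and the shuttle borrows this idea. Lemma 3 is a time-dependent form of Markov intertwining \cite{RP} and of the similarity transformations of aggregated Markov models \cite{Kienker}. The function $\Gamma$ is modelled on the quadratic interaction functionals of conservation laws \cite{Glimm}.

To our knowledge, the new contributions are the floors of Theorem A, the exact-law constructions, the value of $U_\infty(P_q)$, and the sharp dependence on states and activity in Theorem C.

\end{document}
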